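# Sharp bounds on the number of attainers in randomly perturbed semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Newton-type methods for the KKT system of a semi-infinite programming (SIP) problem need the number $p$ of attainers, for which the standard bound is the number $n$ of variables. We ask how large $p$ can be after the objective is perturbed by a Gaussian linear term of norm about $\varepsilon\le1$. We assume that the first two derivatives of the constraint in the decision variable are bounded in the Sobolev space $H^s$ of the $m$-dimensional index variable, with $s>m/2$, and we consider bounded points with bounded multipliers. Then the expected number of attainers needed is: (a) $O((n/\varepsilon^2)^{m/(2s+m)})$ at global minimizers, if the constraint is affine or the problem is strongly convex, (b) $O((n/\varepsilon)^{m/(s+m)})$ at global minimizers in general, and (c) $O(n\log(2/\varepsilon)/\log n)$ at the worst stationary point, if the first two derivatives of the objective are also bounded. The bounds have exponential tails. When the index set is a cube, each of the three orders, truncated at $n$, is attained.

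**Keywords** Semi-infinite programming (SIP) problem · KKT system · Attainers · Smoothed analysis · Metric entropy

## 1 Introduction

For $w\in R^n$, we study the semi-infinite programming (SIP) problem

$$\min\{f(x)-w^Tx : x\in X\},\tag{1.1}$$

where $X=\{x\in R^n: g(x,v)\le0,\ \forall\,v\in V\}$ and $V\subset R^m$ is nonempty and compact. The vector $w$ is regarded as a small perturbation of the objective.

Write $V(x)=\{v\in V:g(x,v)=0\}$. A point $x\in X$ is a *stationary point* of (1.1) if, for some $p\ge0$, it satisfies the KKT system

$$\nabla f(x)+\sum_{i=1}^p u_i\nabla_xg(x,v^i)=w,\qquad u_i>0,\quad v^i\in V(x),\quad i=1,\dots,p.\tag{1.2}$$

The points $v^i$ are the *attainers*. Local minimizers are stationary under the extended Mangasarian–Fromovitz constraint qualification (EMFCQ) [9]. By Carathéodory's theorem, one may always take

$$p\le r(x):=\dim\operatorname{span}\{\nabla_xg(x,v):v\in V(x)\}\le n.$$

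Semismooth and smoothing Newton methods [11,12,20,23] treat $x$, $u_i$ and $v^i$ as the unknowns of one square system, so $p$ must be supplied in advance. Ling, Ni, Qi and Wu [12] run their algorithm with $p=1,2,\dots$ until it succeeds. They report $p\le2$ for twelve small problems and use $p=1$ for problems with up to 2000 variables. They also warn that this search may be costly when $n$ and $p$ are large. This suggests a question. *If $n$ grows while $V$ and the smoothness of the data stay fixed, how many attainers does a typical problem need?*

Smoothness alone does not help, since $p=n-1$ can be necessary for uniformly smooth, strongly convex problems on an interval (Sect. 6). We therefore understand "typical" in the sense of smoothed analysis [22]: the functions $f$ and $g$ are arbitrary, and

$$w\sim N(0,\sigma^2I),\qquad \sigma=\varepsilon/\sqrt n,\qquad 0<\varepsilon\le1,\quad n\ge2.\tag{1.3}$$

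Thus $\mathbb E\|w\|^2=\varepsilon^2$.

Carathéodory's bound has been refined under algebraic structure, for instance in semidefinite programming [18] and in moment problems [5]. Generic linear perturbations yield qualitative regularity of semialgebraic problems [6]. The quantitative results closest to our question come from statistics. For the projection of a Gaussian vector onto a polyhedral cone, the mean dimension of the face that is hit equals a Gaussian second moment [2,14]. The same reasoning suggests the first of our three rates when $f(x)=\frac12\|x\|^2$ and $g$ is affine in $x$.

Polyanskiy and Wu [19] proved that the nonparametric maximum likelihood estimator of a univariate Gaussian mixture typically has $O(\log n)$ atoms for $n$ subgaussian observations. Han, Shen and Wu [8] treat higher dimensions. Closest in spirit is Jiang [10], who showed that a very small random reweighting of that likelihood forces a polylogarithmic number of atoms. The idea that a small perturbation turns low effective dimension into exact sparsity is already present there. However, these results concern particular convex problems, whose semi-infinite constraints are affine in $x$.

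In this paper, we answer the question for general nonlinear $f$ and $g$. We assume that the first two $x$-derivatives of $g$ are bounded in $H^s(R^m)$ with $s>m/2$, and we consider solutions of (1.2) with bounded $\|x\|$ and $\sum u_i$. All these bounds are independent of $n$. Theorem 5.1 shows that $r(x)$ is at most of the following orders, in the mean and with exponential tails.

| Points | Further assumption | Order |
|---|---|---|
| Global minimizers | $g$ affine in $x$, or $X$ convex and $f$ strongly convex | $k_1=(n/\varepsilon^2)^{m/(2s+m)}$ |
| Global minimizers | None | $k_2=(n/\varepsilon)^{m/(s+m)}$ |
| All stationary points at once | $\nabla f(0)$ and $\nabla^2f$ bounded | $k_3=n\log(2/\varepsilon)/\log n$ |

Theorem 6.1 shows, for $V=[0,1]^m$, that in each row a constant multiple of $\min\{n,k_j\}$ attainers can be necessary. For $m=1$, $s=2$ and fixed $\varepsilon$, the three sharp orders are

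$$n^{1/5},\qquad n^{1/3},\qquad n/\log n.$$

Thus a local minimizer may need far more attainers than a global one. To our knowledge, these are the first bounds of order $o(n)$ for general nonlinear SIP problems.

The proof starts from the fact that multiplying all $u_i$ by $1+\tau$ keeps $x$ stationary for a new $w$, and stretches $r(x)$ directions in $w$-space. We stretch only the difference between the multiplier and a rounded version of it. The resulting map is injective, moves points very little, and expands volume by about $(1+\tau)^{r(x)}$. So $r(x)$ can be large only on a small set.

The paper is arranged as follows. Sect. 2 states the assumptions and rewrites (1.2) in a sequence space. Sect. 3 constructs the rounding, and Sect. 4 studies the expanding map. The upper and lower bounds are proved in Sects. 5 and 6, and Sect. 7 contains some comments.

We use the following notation. The symbol $\|\cdot\|$ denotes a Euclidean or Hilbert norm, or an induced operator norm. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. The density of (1.3) is $\varphi$. The letter $C$ denotes positive constants that may change from line to line and depend only on $V$, $s$ and the number $L$ introduced below.

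## 2 A sequence space reformulation

Fix $s>m/2$ and $L\ge1$. The following assumption is in force throughout.

(A1) $f$ is twice continuously differentiable, and $g(x,v)=b(v)+\mathcal G(x)(v)$ for $v\in V$. Here $b$ is continuous and $\mathcal G:R^n\to H^s(R^m)$ is twice continuously differentiable, with $\|D\mathcal G(0)\|\le L$ and $\|D^2\mathcal G(x)\|\le L$ for all $x$.

Two further assumptions will be used where stated.

(A2) $\|\nabla f(0)\|\le L$, and $\|\nabla^2f(x)\|\le L$ for all $x$.

(A3) Either $\mathcal G$ is affine, or $X$ is convex and $\nabla^2f(x)\succeq L^{-1}I$ for all $x$.

**Definition 2.1** A point $x\in X$ is *$L$-stationary* for (1.1) if $\|x\|\le L$ and (1.2) has a solution with $\sum u_i\le L$. Let $r_{\rm st}(w)$ be the maximum of $r(x)$ over all $L$-stationary points. Let $r_{\rm gl}(w)$ be the maximum over those that are global minimizers of (1.1). An empty maximum is $0$.

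For $j\ge1$, the sets $\{r_{\rm st}\ge j\}$, $\{r_{\rm gl}\ge j\}$ and $\{x\in X:r(x)\ge j\}$ are countable unions of projections of compact sets. Hence all three functions are Borel.

**Remark** A bound on the multipliers is needed, because multiplying $g$ by a small constant improves (A1) without changing $X$. A uniform EMFCQ supplies such a bound. Suppose that (A2) holds, that $\|x\|\le L$ on $X$, and that every $x\in X$ admits a unit vector $d$ with $\nabla_xg(x,v)^Td\le-1/L$ on $V(x)$. Then (1.2) gives $\sum u_i\le L\|w-\nabla f(x)\|$. On the event $\|w\|\le2$, which has probability at least $1-e^{-n/2}$, every stationary point is therefore $4L^3$-stationary.

We recall two classical results. The first is Alexandrov's theorem, and the second follows from the area formula.

**Lemma 2.1** [21, Theorems 13.2 and 13.51] *Let $\Phi:R^n\to R$ be convex. There is a Borel set $\Omega$ of full measure such that at each $w\in\Omega$, $\Phi$ is differentiable and, for some symmetric $Q\succeq0$,*

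$$\sup_{y\in\partial\Phi(w+d)}\|y-\nabla\Phi(w)-Qd\|=o(\|d\|),$$

$$\Phi(w+d)=\Phi(w)+\nabla\Phi(w)^Td+\tfrac12d^TQd+o(\|d\|^2).$$

**Lemma 2.2** [7, Theorems 3.1.8 and 3.2.5] *Let $\Omega\subset R^n$ be a Borel set of full measure. Let $T:\Omega\to R^n$ be differentiable relative to $\Omega$ at every point, with Jacobian determinant $J$. If $T$ is injective on a Borel set $W\subset\Omega$, then for every Borel function $\psi\ge0$,*

$$\int_W\psi(T(w))\,|J(w)|\,dw\le\int_{R^n}\psi(y)\,dy.$$

Now take an orthonormal basis of $L^2(R^m)$ consisting of compactly supported wavelets of regularity greater than $s$ [15]. Its elements $\psi_l$ are arranged in levels $j(l)\ge0$. Those of level $j$ have the form $2^{jm/2}\psi(2^j\cdot-i)$, with $i\in\mathbb Z^m$ and $\psi$ in a fixed finite set. The squared $H^s$ norm of a function $\phi$ is equivalent to $\sum_l2^{2sj(l)}\langle\phi,\psi_l\rangle_{L^2}^2$.

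Let $\mathcal I_j$ index the elements of level $j$ that do not vanish identically on $V$, and put $\mathcal I=\bigcup_j\mathcal I_j$. Then $|\mathcal I_j|\le C2^{jm}$. Define two elements of $\ell_2=\ell_2(\mathcal I)$ by

$$\gamma_l(x)=2^{sj(l)}\langle\mathcal G(x),\psi_l\rangle_{L^2},\qquad e_l(v)=2^{-sj(l)}\psi_l(v).$$

Convergence in $H^s$ implies uniform convergence, so

$$g(x,v)=b(v)+\langle\gamma(x),e(v)\rangle,\qquad v\in V.\tag{2.1}$$

For $c\in\ell_2$, write $g_c(x)=\langle\gamma(x),c\rangle$. By (A1), there is a constant $M$, depending only on $V$, $s$ and $L$, such that

$$\|\nabla g_c(x)\|\le M\|c\|\quad(\|x\|\le L),\qquad\|\nabla^2g_c(x)\|\le M\|c\|\quad(x\in R^n).\tag{2.2}$$

Let $\rho=s-m/2>0$. The supports within one level have bounded overlap, so $\sum_{l\in\mathcal I_j}|e_l(v)|\le C2^{-j\rho}$. After enlarging $M$, every vector $\theta=\sum u_ie(v^i)$ with $u_i\ge0$ and $\sum u_i\le L$ lies in the compact set

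$$\Theta=\Big\{\theta\in\ell_2:\ \sum_{l\in\mathcal I_j}|\theta_l|\le M2^{-j\rho}\ \text{ for all }j\ge0\Big\}.$$

Let $X_L=\{x\in X:\|x\|\le L\}$, which we may assume to be nonempty. Let $\mathcal K$ be the compact set of all $(w,x,\theta)\in R^n\times X_L\times\Theta$ satisfying

$$w=\nabla f(x)+\nabla g_\theta(x),\qquad g_\theta(x')\le g_\theta(x)\quad\forall\,x'\in X.\tag{2.3}$$

**Proposition 2.1** *If $x$ is $L$-stationary for (1.1), then $(w,x,\theta)\in\mathcal K$ for some $\theta$.*

*Proof* Take $\theta=\sum u_ie(v^i)$. By (2.1), the equation in (2.3) is the equation in (1.2). Since $g(x,v^i)=0$, we also have $g_\theta(x')-g_\theta(x)=\sum u_ig(x',v^i)\le0$ for $x'\in X$. □

## 3 Rounding of the multipliers

Let $N(\delta)$ be the least number of closed balls of radius $\delta$ that cover $\Theta$. Part (ii) below is an entropy estimate of Birman–Solomyak type [3]. For the rate $k_1$ we need the stronger part (i), in which the rounding has no bias. Its proof uses systematic sampling [13]. Unbiased rounding with a short code is also familiar from gradient compression [1].

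**Proposition 3.1** *There is a constant $C_0$, depending only on $V$, $s$ and $L$, such that for every real $k\ge1$ the following hold with $\delta_k=C_0k^{-s/m}$.*

(i) *There are a countable set $\mathcal C\subset\ell_2$ and weights $\pi(c)>0$ with $\sum_{c\in\mathcal C}\pi(c)\le1$ such that every $\theta\in\Theta$ admits a random element $c$ of $\mathcal C$ with*

$$\mathbb E\,c=\theta,\qquad\|c-\theta\|\le\delta_k\ \text{ always},\qquad\mathbb E\log(1/\pi(c))\le C_0k.$$

(ii) $\log N(\delta_k)\le C_0k$.

*Proof* At the cost of changing $C_0$, we may assume that $k=2^{j_0m}$ for an integer $j_0\ge0$. Put $h=k^{-1}2^{-j_0\rho}$, so that $h^2k=k^{-2s/m}$. Let $\mathcal C$ consist of the vectors $hz$, where $z$ is a finitely supported integer sequence.

Enumerate $\mathcal I$ as $1,2,\dots$ by increasing level. Given $\theta\in\Theta$, let $S_0=0$ and $S_l=h^{-1}\sum_{i\le l}|\theta_i|$. With $U$ uniform on $[0,1)$, set

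$$z_l=\operatorname{sgn}(\theta_l)\big(\lfloor S_l+U\rfloor-\lfloor S_{l-1}+U\rfloor\big),\qquad c=hz.$$

The sequence $S_l$ is bounded and nondecreasing, so $c\in\mathcal C$. Clearly $|z_l-\theta_l/h|\le1$. Since $\mathbb E\lfloor t+U\rfloor=t$, we have $\mathbb Ez_l=\theta_l/h$ and $\mathbb E|z_l|=|\theta_l|/h$.

There are at most $Ck$ indices of level at most $j_0$. For the others, telescoping gives

$$\sum_{j(l)>j_0}|z_l|\le1+h^{-1}\sum_{j(l)>j_0}|\theta_l|\le Ck.$$

Therefore

$$\|c-\theta\|^2\le h^2\Big(Ck+\sum_{j(l)>j_0}\big(|z_l|+|\theta_l|/h\big)\Big)\le Ch^2k=Ck^{-2s/m}.$$

Next let $\alpha_j=2^{-2\rho(j_0-j)}$ for $j\le j_0$, let $\alpha_j=m(j-j_0)$ for $j>j_0$, and define

$$\pi(hz)=\prod_l\frac{e^{-\alpha_{j(l)}|z_l|}}{Z_{j(l)}},\qquad Z_j=\sum_{t\in\mathbb Z}e^{-\alpha_j|t|}=1+\frac2{e^{\alpha_j}-1}.$$

These are point masses of a product probability measure, so their sum is at most $1$. We have $\log Z_j\le C(1+j_0-j)$ for $j\le j_0$, and $\log Z_j\le4e^{-\alpha_j}$ for $j>j_0$. Hence the products are positive, and

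$$\begin{aligned}\mathbb E\log\frac1{\pi(c)}&\le C\sum_{j\ge0}\big(2^{jm}\log Z_j+\alpha_j2^{-j\rho}/h\big)\\&\le Ck\sum_{i\ge0}\big((1+i)2^{-im}+2^{-i\rho}\big)+Ck\sum_{i\ge1}\big((2/e)^{im}+i2^{-i\rho}\big)\le Ck.\end{aligned}$$

This proves (i). For each $\theta$, some realization of $c$ has $\pi(c)\ge e^{-C_0k}$. At most $e^{C_0k}$ elements of $\mathcal C$ have this property, which proves (ii). □

## 4 A volume expanding map

We apply Lemma 2.1 to the convex function

$$\Phi(w)=\max\{w^Tx-f(x):x\in X_L\}.\tag{4.1}$$

Every maximizer in (4.1) belongs to $\partial\Phi(w)$. So for $w\in\Omega$ the maximizer is unique and equals $x(w):=\nabla\Phi(w)$. Its derivative relative to $\Omega$ is the matrix $Q=Q(w)$. By Proposition 2.1,

$$w\in\Omega,\ r_{\rm gl}(w)>0\quad\Longrightarrow\quad r_{\rm gl}(w)=r(x(w))\ \text{ and }\ (w,x(w),\theta)\in\mathcal K\text{ for some }\theta.\tag{4.2}$$

**Lemma 4.1** *Let $w\in\Omega$, $x=x(w)$ and $(w,x,\theta)\in\mathcal K$. Put $H=\nabla^2f(x)+\nabla^2g_\theta(x)$. Then*

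$$\dim\ker Q\ge r(x),\qquad Q^{1/2}HQ^{1/2}\preceq I.$$

*Proof* Fix $d\in R^n$ and let $x_t$ be a maximizer in (4.1) for $w+td$. Then $x_t\in X$ and $x_t=x+tQd+o(t)$. For $v\in V(x)$,

$$0\ge g(x_t,v)=t\nabla_xg(x,v)^TQd+o(t).$$

This holds for both signs of $t$ and every $d$. So $Q\nabla_xg(x,v)=0$, which gives the first claim.

By (2.3) and Taylor's formula for $f+g_\theta$,

$$f(x_t)\ge f(x_t)+g_\theta(x_t)-g_\theta(x)=f(x)+w^T(x_t-x)+\tfrac{t^2}2d^TQHQd+o(t^2).$$

Substituting this into $\Phi(w+td)=(w+td)^Tx_t-f(x_t)$ gives

$$\Phi(w+td)\le\Phi(w)+td^Tx+t^2d^TQd-\tfrac{t^2}2d^TQHQd+o(t^2).$$

Comparison with Lemma 2.1 yields $QHQ\preceq Q$. This is the second claim on the range of $Q^{1/2}$. On the orthogonal complement of that range, $Q^{1/2}HQ^{1/2}$ vanishes. □

For $c\in\ell_2$ and $\delta>0$, define

$$W(c,\delta)=\{w\in\Omega:(w,x(w),\theta)\in\mathcal K\ \text{ for some }\theta\text{ with }\|\theta-c\|\le\delta\}.$$

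This set is relatively closed in $\Omega$. For $\tau>0$ and $\lambda\ge0$, define $T_c:\Omega\to R^n$ by

$$T_c(w)=w+\tau\big[w-\nabla f(x(w))-\nabla g_c(x(w))+\lambda x(w)\big].\tag{4.3}$$

It is differentiable relative to $\Omega$. We denote its Jacobian determinant by $J_c$.

Let $w\in W(c,\delta)$ and $x=x(w)$, and let $\theta$ be any vector as in the definition of $W(c,\delta)$. Then

$$T_c(w)=w+\tau\big[\nabla g_{\theta-c}(x)+\lambda x\big].\tag{4.4}$$

With $B=\nabla^2g_{\theta-c}(x)$, the derivative of (4.3) at $w$ is $(1+\tau)I-\tau(H-B-\lambda I)Q$. Hence

$$J_c(w)=\det\big(S+\tau Q^{1/2}(B+\lambda I)Q^{1/2}\big),\qquad S:=(1+\tau)I-\tau Q^{1/2}HQ^{1/2}.\tag{4.5}$$

The matrix $S$ acts as multiplication by $1+\tau$ on $\ker Q$. By Lemma 4.1,

$$S\succeq I,\qquad\det S\ge(1+\tau)^{r(x)}.\tag{4.6}$$

**Proposition 4.1**

(i) *Let $\lambda=M\delta$. Then $T_c$ is injective on $W(c,\delta)$, and on this set*

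$$J_c(w)\ge(1+\tau)^{r(x(w))},\qquad\|T_c(w)-w\|\le M(1+L)\tau\delta.$$

(ii) *Let (A3) hold, and let $\lambda=0$, $\tau=1$ and $LM\delta\le1/2$. Then $T_c$ is injective on $W(c,\delta)$, and on this set $\|Q^{1/2}BQ^{1/2}\|\le LM\delta$.*

*Proof* Let $w,w'\in W(c,\delta)$, with corresponding $x,\theta$ and $x',\theta'$. Put $\beta=0$ if $\mathcal G$ is affine, and $\beta=M\delta$ otherwise. By (2.2),

$$g_{\theta-c}(x')-g_{\theta-c}(x)\ge\nabla g_{\theta-c}(x)^T(x'-x)-\tfrac\beta2\|x-x'\|^2.$$

Add the same inequality with the two points interchanged. On the left the terms in $c$ cancel, and what remains is nonpositive by (2.3). Thus

$$\big(\nabla g_{\theta-c}(x)-\nabla g_{\theta'-c}(x')\big)^T(x-x')\ge-\beta\|x-x'\|^2.$$

By (4.4),

$$(T_c(w)-T_c(w'))^T(x-x')\ge(w-w')^T(x-x')+\tau(\lambda-\beta)\|x-x'\|^2.\tag{4.7}$$

Suppose that $x\ne x'$. Uniqueness of the maximizers in (4.1) gives $(w-w')^T(x-x')>0$. So the right side of (4.7) is positive in case (i), and in case (ii) when $\mathcal G$ is affine. Under the other alternative of (A3), $X_L$ is convex, and the optimality conditions for (4.1) give

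$$(w-w')^T(x-x')\ge(\nabla f(x)-\nabla f(x'))^T(x-x')\ge L^{-1}\|x-x'\|^2.\tag{4.8}$$

Since $\beta\le1/(2L)$, the right side of (4.7) is again positive. In all cases, $T_c(w)=T_c(w')$ forces $x=x'$, and then $w=w'$ by (4.3).

In case (i) we have $B+\lambda I\succeq0$, so the two estimates follow from (4.4)–(4.6) and (2.2). In case (ii), either $B=0$, or (4.8) holds for all $w,w'\in\Omega$ and gives $\|Q\|\le L$. □

## 5 Upper bounds

We first prove two estimates in terms of $N(\delta)$. The first has a form familiar from the study of the Wills functional [17]: a covering number times a local Gaussian term.

**Proposition 5.1** *For all $\tau,\delta>0$,*

$$\mathbb E(1+\tau)^{r_{\rm gl}(w)}\le1+N(\delta)\exp\big(C\tau\delta n/\varepsilon+C\tau^2\delta^2n/\varepsilon^2\big).$$

*Proof* Put $t=M(1+L)\tau\delta$ and $\psi(y)=\varphi(y)\exp(t\|y\|/\sigma^2)$. If $\|y-w\|\le t$, then $\|w\|^2\ge\|y\|^2-2t\|y\|$, so $\varphi(w)\le\psi(y)$. By Proposition 4.1(i) and Lemma 2.2,

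$$\int_{W(c,\delta)}(1+\tau)^{r(x(w))}\varphi(w)\,dw\le\int_{R^n}\psi(y)\,dy=\mathbb E\,e^{t\|w\|/\sigma^2}\le\exp\Big(\frac{t\varepsilon}{\sigma^2}+\frac{t^2}{2\sigma^2}\Big).$$

The last step uses $\mathbb E\|w\|\le\varepsilon$ and the Gaussian concentration inequality $\mathbb E\,e^{\alpha(\|w\|-\mathbb E\|w\|)}\le e^{\alpha^2\sigma^2/2}$ [4, Theorem 5.5]. Now sum over the centers $c$ of a minimal cover of $\Theta$, and use (4.2). □

Stationary points will be reduced to global minimizers by Minty's change of variables [16].

**Proposition 5.2** *If (A2) holds, then for all $\tau>0$,*

$$\mathbb E(1+\tau)^{r_{\rm st}(w)}\le N(1/\tau)\,(C/\varepsilon)^n.$$

*Proof* Choose a constant $\Lambda>0$ with $\|\nabla^2f(x)+\nabla^2g_\theta(x)\|\le\Lambda$ for all $x\in R^n$ and $\theta\in\Theta$. Let $\tilde f(x)=f(x)+\Lambda\|x\|^2$. We mark with a tilde the objects of Sects. 2 and 4 that belong to $\tilde f$.

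For $(w,x,\theta)\in\mathcal K$, put $\tilde w=w+2\Lambda x$. Then $(\tilde w,x,\theta)\in\tilde{\mathcal K}$ and $\|\tilde w\|\le C$. For $x'\in X$,

$$\tilde f(x')\ge\tilde f(x')+g_\theta(x')-g_\theta(x)\ge\tilde f(x)+\tilde w^T(x'-x)+\tfrac\Lambda2\|x'-x\|^2.\tag{5.1}$$

Thus $x=\tilde x(\tilde w)$ whenever $\tilde w\in\tilde\Omega$. Adding (5.1) for two triples gives $(\tilde w-\tilde w')^T(x-x')\ge\Lambda\|x-x'\|^2$, and so

$$\|w-w'\|^2=\|\tilde w-\tilde w'\|^2-4\Lambda(\tilde w-\tilde w')^T(x-x')+4\Lambda^2\|x-x'\|^2\le\|\tilde w-\tilde w'\|^2.$$

The map $\tilde w\mapsto w$ is therefore well defined and does not increase volume.

For $j\ge1$, let $Y_j$ be the set of all $\tilde w$ arising from triples with $r(x)\ge j$. By Proposition 2.1, $\operatorname{vol}\{r_{\rm st}\ge j\}\le\operatorname{vol}Y_j$. Take $\delta=1/\tau$. Up to a null set, $Y_j$ is covered by $N(\delta)$ sets $\tilde W(c,\delta)$.

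By Proposition 4.1(i), $\tilde T_c$ maps $Y_j\cap\tilde W(c,\delta)$ injectively into a ball of radius $C$, with Jacobian at least $(1+\tau)^j$. Such a ball has volume at most $(C/\sqrt n)^n$. Since $\varphi\le(\sqrt n/\varepsilon)^n$, Lemma 2.2 gives

$$(1+\tau)^j\,\mathbb P\{r_{\rm st}\ge j\}\le N(1/\tau)(C/\varepsilon)^n.$$

This also holds for $j=0$ if $C\ge1$. Summing over $j=0,\dots,n$ and using $n+1\le2^n$ finishes the proof. □

**Theorem 5.1** *Let (A1) hold with $s>m/2$, and let $w$ be distributed as in (1.3). There is a constant $C$, depending only on $V$, $s$ and $L$, with the following properties.*

(a) *If (A3) holds, then $\ \log\mathbb E\,2^{r_{\rm gl}(w)}\le Ck_1=C(n/\varepsilon^2)^{m/(2s+m)}$.*

(b) *Without further assumptions, $\ \log\mathbb E\,2^{r_{\rm gl}(w)}\le Ck_2=C(n/\varepsilon)^{m/(s+m)}$.*

(c) *If (A2) holds, then $\ \log\mathbb E\,2^{r_{\rm st}(w)}\le Ck_3=Cn\log(2/\varepsilon)/\log n$.*

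*Proof* (a) Let $k$ be the least number such that $k\ge k_1$ and $LM\delta_k\le1/2$. Then $k\le Ck_1$, and $\delta:=\delta_k$ satisfies

$$n\delta^2\le\delta^2/\sigma^2=\delta^2k_1^{1+2s/m}\le Ck.\tag{5.2}$$

Take $\mathcal C$ and $\pi$ from Proposition 3.1, take $\tau=1$ and $\lambda=0$, and define on $\Omega$

$$Z(w)=\sum_{c\in\mathcal C}\pi(c)\,\mathbf 1_{W(c,\delta)}(w)\,|J_c(w)|\,\varphi(T_c(w)).$$

By Proposition 4.1(ii) and Lemma 2.2, $\int Z\le1$.

Fix $w\in\Omega$ with $r_{\rm gl}(w)>0$, and let $x=x(w)$ and $\theta$ be as in (4.2). Let $c$ be the random rounding of $\theta$. Then $w\in W(c,\delta)$ for every realization of $c$. Put

$$y=\nabla g_{\theta-c}(x),\qquad A=S^{-1/2}Q^{1/2}\,\nabla^2g_{\theta-c}(x)\,Q^{1/2}S^{-1/2}.$$

We have $\|y\|\le M\delta$ and $\|A\|\le LM\delta\le1/2$. Also $T_c(w)=w+y$ and $J_c(w)=\det S\cdot\det(I+A)$. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, (4.6) gives

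$$\log J_c(w)\ge r(x)\log2+\operatorname{tr}A-n(LM\delta)^2.$$

Keeping only the term $c$ in $Z(w)$ and using (5.2), we obtain

$$\log Z(w)\ge\log\pi(c)+r(x)\log2+\log\varphi(w)+\operatorname{tr}A-\frac{w^Ty}{\sigma^2}-Ck.$$

The matrices $S$ and $Q$ do not depend on $c$. So $y$ and $A$ are bounded linear functions of $\theta-c$, and they have mean zero. Averaging over $c$ gives

$$2^{r_{\rm gl}(w)}\varphi(w)\le e^{Ck}Z(w).$$

Integration over $w$ yields $\mathbb E\,2^{r_{\rm gl}}\le1+e^{Ck}$.

(b) If $k_2>n$, the claim follows from $r_{\rm gl}\le n$. Otherwise take $\tau=1$ and $\delta=\delta_{k_2}$ in Proposition 5.1. Then $\log N(\delta)\le C_0k_2$, $\delta n/\varepsilon=C_0k_2$, and $\delta^2n/\varepsilon^2=C_0^2k_2^2/n\le Ck_2$.

(c) For $\tau\ge1$ and any bounded random variable $r\ge0$, Jensen's inequality gives

$$\log\mathbb E\,2^r\le\frac{\log2}{\log(1+\tau)}\log\mathbb E(1+\tau)^r.\tag{5.3}$$

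Take $\tau=n^{s/m}$. Proposition 3.1(ii) gives $\log N(1/\tau)\le Cn$. The claim follows from Proposition 5.2 and (5.3). □

**Remark** (a) By Jensen's and Markov's inequalities, in each case the corresponding rank $r$ satisfies $\mathbb E\,r\le Ck_j$ and $\mathbb P\{r\ge Ck_j+t\}\le2^{-t}$ for $t\ge0$.

(b) No nondegeneracy of the attainers is assumed, and $V(x)$ may be infinite. When $\mathcal G$ is affine, part (a) holds for every twice continuously differentiable $f$, convex or not.

(c) The superlinear convergence theorem of [12] concerns CD-regular solutions of the reformulated KKT system, and such solutions are isolated. At a feasible solution of this kind with all $u_i>0$, we must have $p\le r(x)$. Otherwise $\sum d_i\nabla_xg(x,v^i)=0$ for some $d\ne0$, and multiplying $u_i$ and the lower level multipliers of $v^i$ by $1+td_i/u_i$ gives a segment of solutions. So at $L$-stationary points, Theorem 5.1 bounds every $p$ that admits such a regular solution.

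The same method gives smaller bounds for analytic constraints.

**Corollary 5.1** *Let $D\subset\mathbb C^m$ be a bounded open set containing $V$. Suppose that (A1) holds with $H^s(R^m)$ replaced by the space of bounded holomorphic functions on $D$ that are real on $V$, with the supremum norm. Then, with $C$ depending only on $V$, $D$ and $L$,*

$$\log\mathbb E\,2^{r_{\rm gl}}\le C\log^m(n/\varepsilon).$$

*If (A2) also holds, then $\log\mathbb E\,2^{r_{\rm st}}\le C\big(n\log(2/\varepsilon)\big)^{m/(m+1)}$.*

*Proof* Replace $\ell_2$ by the real Hilbert space of square integrable holomorphic functions on $D$. Let $\gamma=\mathcal G$, let $e(v)$ represent the functional $\phi\mapsto\operatorname{Re}\phi(v)$, and let $\Theta$ be the closed convex hull of $\{0\}\cup Le(V)$. Then $\Theta$ is compact, and (2.1), (2.2) and Proposition 2.1 hold. The proofs of Propositions 5.1 and 5.2 use nothing else about these objects.

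Cover $V$ by finitely many complex balls whose closed doubles lie in $D$. By Cauchy's estimates, on each ball a function of norm at most $1$ differs from its Taylor polynomial of degree $d\ge1$ by at most $C2^{-d}$. Hence $\Theta$ lies within $C2^{-d}$ of a subspace of dimension at most $Cd^m$. It follows that $\log N(\delta)\le C\log^{m+1}(2/\delta)$ for $\delta\le1$.

Now use Proposition 5.1 with $\tau=n/\varepsilon$ and $\delta=\tau^{-2}$, and Proposition 5.2 with $\log\tau=(n\log(2/\varepsilon))^{1/(m+1)}$. In both cases (5.3) gives the claim. □

## 6 Examples attaining the bounds

In this section $V=[0,1]^m$. We write $x=(x_0,\bar x)$ and $w=(w_0,\bar w)$ in $R\times R^{n-1}$. We first show how to place finitely many constraints inside one constraint satisfying (A1).

Let $K\ge1$ be an integer, let $k=(K+1)^m$, and let $v^1,\dots,v^k$ be the points of $V\cap K^{-1}\mathbb Z^m$. Fix a nonnegative $\beta\in C_c^\infty((-1,1)^m)$ whose integer translates sum to $1$, and put $\beta_i(v)=\beta(K(v-v^i))$. Then $\sum_{i=1}^k\beta_i=1$ on $V$, $\beta_i(v^i)=1$, and

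$$\Big\|\sum_{i=1}^kt_i\beta_i\Big\|_{H^s}\le CK^{s-m/2}\|t\|\le Ck^{s/m-1/2}\|t\|.\tag{6.1}$$

For integer orders, the first inequality follows from scaling and the bounded overlap of the supports. The general case follows by interpolation.

Fix $\beta_0\in C_c^\infty(R^m)$ equal to $1$ on $V$. Given $0<\delta\le k^{-s/m}$ and a smooth map $F:R^{n-1}\to R^k$, put $\omega=\delta\sqrt k\le1$ and

$$g(x,v)=\omega\sum_{i=1}^kF_i(\bar x)\beta_i(v)-x_0\beta_0(v)-\sum_{l=1}^m\sin^2(\pi Kv_l).\tag{6.2}$$

The last term plays the role of $b$, and any positive multiple of it would serve. By (6.1), the bounds in (A1) hold with a constant depending only on $m$, $s$, $\|DF(0)\|$ and $\sup\|D^2F\|$.

On $V$, the first two terms of (6.2) equal $\sum_i\beta_i(v)(\omega F_i(\bar x)-x_0)$, and the last term vanishes only on the grid. Hence

$$X=\{x:x_0\ge\omega\max_iF_i(\bar x)\},\qquad V(x)=\{v^i:\omega F_i(\bar x)=x_0\}\quad(x\in X).$$

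Since $\partial g/\partial x_0=-1$ on $V$, the EMFCQ holds everywhere. We record a solution of (1.2) as a vector $u\in R^k_+$ indexed by the grid, and put $\mu=\omega u$. Then $p$ is at least the number of positive entries of $\mu$.

**Lemma 6.1** *Let $d\in R^k$ and $\mu\in R_+^k$. Suppose that $d_i=\max_ld_l$ whenever $\mu_i>0$, that $\vartheta:=\sum\mu_i\ge\omega$, and that $\|d+\mu\|\le\alpha\delta$. Then $\|\mu\|\le\alpha\delta+\vartheta/\sqrt k$, and $\mu$ has at least $k/(\alpha+1)^2$ positive entries.*

*Proof* Let $\bar\mu$ have all entries equal to $\vartheta/k$. Then $d^T(\mu-\bar\mu)\ge0$ and $\bar\mu^T(\mu-\bar\mu)=0$. Hence

$$\|\mu-\bar\mu\|^2=\mu^T(\mu-\bar\mu)\le(d+\mu)^T(\mu-\bar\mu).$$

So $\|\mu-\bar\mu\|\le\alpha\delta$, which gives the first claim. Let $p$ be the number of positive entries. Since $\delta\le\vartheta/\sqrt k$, we get $\vartheta\le\sqrt p\,\|\mu\|\le(\alpha+1)\vartheta\sqrt{p/k}$. □

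**Theorem 6.1** *Let $V=[0,1]^m$ and $s>m/2$. There are $L$, $n_0$ and $c_0>0$, depending only on $m$ and $s$, such that the following holds for all $n\ge n_0$, $0<\varepsilon\le1$ and $j\in\{1,2,3\}$. There are $C^\infty$ functions $f$ and $g$ satisfying (A1) and (A2) for which, with probability at least $1/2$, problem (1.1) has an $L$-stationary point $x$ at which every solution of (1.2) has*

$$p\ge c_0\min\{n,k_j\}.$$

*Moreover:*

(a) *for $j=1$, $\mathcal G$ is affine, $\nabla^2f=I$, and $x$ is the global minimizer;*

(b) *for $j=2$, $x$ is a global minimizer;*

(c) *for $j=3$, $\mathcal G$ is affine and $x$ is a strict local minimizer.*

*Proof* Let $c_1\le1/16$ be a small positive constant, to be fixed in part (c). Let $k$ be the largest number of the form $(K+1)^m$ not exceeding $c_1\min\{n,k_j\}$. This bound tends to infinity with $n$, uniformly in $\varepsilon$. So for $n\ge n_0$,

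$$k\ge2^{-m}c_1\min\{n,k_j\},\qquad k\ge4,\qquad k^{-s/m}<1/45,\qquad n-1-k\ge n/2.$$

It suffices to obtain $p\ge k/64$. We use (6.2) in all three cases. By Markov's inequality, $\|w\|\le2\varepsilon$ with probability at least $3/4$, and we work on this event. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

(a) Let $z$ consist of the first $k$ coordinates of $\bar x$, and let $w_z$ be the corresponding part of $w$. Take

$$\delta=k^{-s/m},\qquad F(\bar x)=z,\qquad f(x)=\tfrac12\|x\|^2+6x_0.$$

Since $k\le k_1$, we have $\mathbb E\|w_z\|^2=k\sigma^2\le\delta^2$. So with probability at least $1/2$, both $\|w\|\le2\varepsilon$ and $\|w_z\|\le2\delta$.

The minimizer is the projection of $(w_0-6,\bar w)$ onto the convex cone $X$, so $\|x\|\le8$. System (1.2) gives

$$\sum u_i=x_0+6-w_0\le16,\qquad z+\mu=w_z.$$

By feasibility, $x_0\ge\omega k^{-1}\sum z_i\ge-2-\sum u_i$. Combined with the first equation, this gives $\sum u_i\ge1$. Lemma 6.1 with $d=z$ and $\alpha=2$ yields $p\ge k/9$.

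(b) We first build a convex function that is nearly flat in $k$ directions at its perturbed minimizer, and then add very small wells in those directions.

Take $\delta=k^{-s/m}$ and $\ell=n^{-1/2}$. Let $\phi:R\to R$ be smooth and even, with $\delta\le\phi''\le1$. Require $\phi''=\delta$ on $[-\ell,\ell]$ and $\phi''=1$ outside $[-2\ell,2\ell]$. Put $f_0(\bar x)=\sum_{l=1}^{n-1}\phi(x_l)$, and let $\hat x$ be the minimizer of $f_0(\bar x)-\bar w^T\bar x$. Then $|\hat x_l|\le2\ell+|w_l|$, so $\|\hat x\|\le4$.

Let $I(\bar x)=\{l\ge1:|x_l|<\ell\}$. We have $l\in I(\hat x)$ exactly when $|w_l|<\delta\ell$. Under (1.3) these events are independent, and each has probability at least $\frac12\min\{1,\delta/\varepsilon\}$. Moreover,

$$n\delta/\varepsilon=k_2^{1+s/m}k^{-s/m}\ge k_2.$$

So $|I(\hat x)|$ is binomial with mean at least $\frac14\min\{n,k_2\}\ge4k$. By Chebyshev's inequality, $\mathbb P\{|I(\hat x)|<k\}\le4/(9k)<1/8$.

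Choose $\kappa\in(0,1)$, depending on $n$ and $\varepsilon$, so small that with probability at least $7/8$ we have $\big||\hat x_l|-\ell\big|>3\kappa$ for all $l$. With probability at least $1/2$, this holds together with $|I(\hat x)|\ge k$ and $\|w\|\le2\varepsilon$. We consider only such $w$.

Let $\zeta_1:R\to[0,1]$ be smooth, equal to $0$ where $\big||t|-\ell\big|\le\kappa$ and to $1$ where $\big||t|-\ell\big|\ge2\kappa$. If $|I(\bar x)|\ge k$, put $\zeta(\bar x)=\prod_l\zeta_1(x_l)$, and let $z(\bar x)\in R^k$ list the first $k$ coordinates indexed by $I(\bar x)$. Otherwise put $\zeta(\bar x)=0$ and $z(\bar x)=0$.

Let $\mathcal A\subset R^k$ be a maximal set whose points have mutual distances at least $5$. Every point of $R^k$ is within distance $5$ of $\mathcal A$. Define

$$\Psi(y)=1+\sum_{a\in\mathcal A}\chi(\|y-a\|)\big(\tfrac12\|y-a\|^2-1\big),\qquad\Gamma(y)=\sum_{a\in\mathcal A}\chi(\|y-a\|)(y-a).$$

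The summands have disjoint supports. So $0\le\Psi\le2$ and $\|\Gamma\|\le2$, and the first two derivatives of $\Psi$ and $\Gamma$ are bounded by absolute constants. Also, $\Psi(y)<1/2$ only if $\|y-a\|<1$ for some $a\in\mathcal A$. For $\eta>0$, set

$$f(x)=3x_0+f_0(\bar x)+\eta^2\zeta(\bar x)\Psi(z(\bar x)/\eta),\qquad F(\bar x)=\eta^2\zeta(\bar x)\Gamma(z(\bar x)/\eta).$$

These functions are smooth, because $\zeta$ vanishes near every point where $I(\bar x)$ changes. In their first two derivatives, each term containing a derivative of $\zeta$ tends to $0$ uniformly as $\eta\to0$. We fix $\eta<\kappa\sqrt\delta/7$ so small that these terms have norm at most $1$. Then (A1) and (A2) hold with $L$ depending only on $m$ and $s$.

Put $\vartheta=\omega(3-w_0)\in[\omega,5\omega]$. Eliminating $x_0$ turns (1.1) into the unconstrained minimization of

$$f_0(\bar x)-\bar w^T\bar x+\eta^2\zeta(\bar x)\big[\Psi+\vartheta\max_i\Gamma_i\big](z(\bar x)/\eta).\tag{6.3}$$

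The last term is at most $12\eta^2$ in absolute value. So a global minimizer $\bar x$ exists, and $\frac\delta2\|\bar x-\hat x\|^2\le24\eta^2$. This gives $\|\bar x-\hat x\|<\kappa$ and $\|x\|\le6$.

On the cube of half-width $\kappa$ centered at $\hat x$, we have $\zeta=1$ and $I(\cdot)$ is constant. Put $y=z/\eta$ and $\hat y=z(\hat x)/\eta$, and hold the other coordinates fixed. On this cube, (6.3) equals a constant plus $\eta^2$ times

$$\tfrac\delta2\|y-\hat y\|^2+\Psi(y)+\vartheta\max_i\Gamma_i(y).$$

A point of $\mathcal A$ within distance $5$ of $\hat y$ corresponds to a point of the cube, and there this expression is at most $25\delta/2$. On the other hand, $\vartheta\max_i\Gamma_i\ge-2\vartheta/\sqrt k\ge-10\delta$ everywhere. Therefore the minimizer satisfies

$$\tfrac\delta2\|y-\hat y\|^2+\Psi(y)\le\tfrac{45}2\delta<\tfrac12.$$

It follows that $\|y-\hat y\|\le7$ and that $\|y-a\|<1$ for some $a\in\mathcal A$. Near this point, $\Psi(y)=\frac12\|y-a\|^2$ and $F=\eta^2(y-a)$. The components of (1.2) for $x_0$ and $z$ become

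$$\sum u_i=3-w_0\in[1,5],\qquad(y-a)+\mu=\delta(\hat y-y).$$

Lemma 6.1 with $d=y-a$ and $\alpha=7$ yields $p\ge k/64$.

(c) Write $\bar x=(z,t)\in R^k\times R^{n'}$ and $\bar w=(w_z,w_t)$, where $n'=n-1-k\ge n/2$. Take $F(\bar x)=z$ and $\delta=\min\{k^{-s/m},\varepsilon\}$. We build one well for each approximate value of $w_z$.

The ball of radius $2\varepsilon$ about $0$ in $R^k$ contains a $\delta$-net $\mathcal A$ with

$$|\mathcal A|\le(1+4\varepsilon/\delta)^k\le(5n^{s/m})^k.$$

Since $k\le c_1k_3$, we can fix $c_1$, depending only on $m$ and $s$, so that $|\mathcal A|\le(2/\varepsilon)^{n'}$. By comparing volumes, the ball of radius $100$ about $0$ in $R^{n'}$ contains at least $(2/\varepsilon)^{n'}$ points with mutual distances at least $50\varepsilon$. Assign a different such point $t_a$ to each $a\in\mathcal A$, put $\bar x_a=(0,t_a)$, and define

$$f(x)=3x_0+\sum_{a\in\mathcal A}\chi\Big(\frac{\|\bar x-\bar x_a\|}{10\varepsilon}\Big)q_a(\bar x),\qquad q_a(\bar x)=\tfrac12\|\bar x-\bar x_a\|^2+a^Tz.$$

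The summands have disjoint supports. On each support, $|q_a|\le C\varepsilon^2$, $\|\nabla q_a\|\le C\varepsilon$ and $\nabla^2q_a=I$. So (A2) holds with an absolute constant.

Choose $a\in\mathcal A$ with $\|w_z-a\|\le\delta$. Since $3-w_0>0$, the function $3x_0+q_a(\bar x)-w^Tx$ has a unique minimizer $x$ on $X$. Its KKT system reads

$$\sum u_i=3-w_0\in[1,5],\qquad z+\mu=w_z-a,\qquad t=t_a+w_t.$$

Lemma 6.1 with $d=z$ and $\alpha=1$ yields $p\ge k/4$ and $\|\mu\|\le6\delta$. Hence $\|z\|\le7\varepsilon$ and $\|\bar x-\bar x_a\|\le9\varepsilon$. So $f=3x_0+q_a$ near $x$, and $x$ is a strict local minimizer of (1.1) with the same KKT system. Finally, $|x_0|\le\|z\|$, so $\|x\|\le116$. □

**Remark** Some perturbation is necessary in Theorem 5.1. In the construction of part (a), take $m=1$, $k=n-1$ and $w=0$. Assumptions (A1)–(A3) still hold with the same $L$, and Lemma 6.1 with $\alpha=0$ shows that $n-1$ attainers are needed.

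## 7 Final remarks

We have found the largest possible order of the number of attainers in a randomly perturbed SIP problem, under Sobolev smoothness of the constraint and bounds on the points and multipliers. For fixed $\varepsilon$, all three orders are $o(n)$. For a Newton-type method that tries $p=1,2,\dots$, Theorem 5.1 shows how early a solvable KKT system is reached. It does not guarantee that the iteration finds the solution.

Uniformity of (A1) in $n$ is a real restriction. The two large test problems in [12] have $\nabla_xg=-(1,v,\dots,v^{n-1})^T$. This family satisfies the hypothesis of Corollary 5.1 uniformly in $n$ on every interval $[0,\bar v]$ with $\bar v<1$, but not on $[0,1]$, where those problems are posed. Our results therefore make no claim about those computations.

Two questions remain open. One is whether the bounds of Corollary 5.1 are sharp. The other concerns constraints that are convex but not affine in $x$, with an objective that is not strongly convex. For global minimizers in that class, our results place the worst-case order between $\min\{n,k_1\}$ and $\min\{n,k_2\}$.
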